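# Offline Goal-Conditioned Reinforcement Learning with Goal-Averaged Concentrability: Optimal Rates for Any Number of Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline goal-conditioned reinforcement learning (GCRL) is meant to extract many skills from one dataset. Existing model-free guarantees, however, require the data to cover a good policy separately for each goal. For undirected data, the resulting concentrability coefficient $C$ can be as large as the number of goals. We prove that it suffices to cover the policy's occupancy *averaged over goals*, whose coefficient $\bar C$ can be exponentially smaller. Our bounds need realizability but no Bellman completeness, hold against every covered policy, and do not depend on the number of states or goals.

In deterministic dynamics, minimizing one convex loss over one function class gives suboptimality $O(\sqrt{\bar C/N})$ from $N$ transitions. If each transition is relabeled with only $K$ sampled goals, $\bar C$ is replaced by $\bar C+C/K$. In stochastic dynamics, a model-free algorithm that learns its own relabeling weights attains $O((\bar C/N)^{1/3})$. Lower bounds under the same assumptions show that, for a fixed horizon, both rates in $\bar C/N$ are optimal up to logarithmic factors.

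## 1 Introduction

Goal-conditioned reinforcement learning trains a single policy to pursue whichever goal it is given (Kaelbling, 1993). Its offline version is attractive because a logged transition is informative about every goal, whatever the agent was doing when it was recorded. Practical methods exploit this by relabeling transitions with new goals (Andrychowicz et al., 2017).

Current theory does not capture this benefit. Zhu and Zhang (2023) analyzed a variant of the GoFAR algorithm (Ma et al., 2022) under realizability and single-policy concentrability. They obtained the rate $N^{-1/12}$ without minimax optimization and asked whether a practical algorithm can reach $N^{-1/2}$. They also observed that their analysis makes no use of goal conditioning. It treats the goal as part of the state, so the data must cover the target policy goal by goal.

This requirement can be prohibitive. Suppose the goals are the $2^\ell$ bit strings of length $\ell$ and the data come from random bit flips. Every successful policy then has concentrability $\Omega(2^\ell)$, because a logged state almost never equals its logged goal. Yet when the optimal policy's visits are pooled over all goals, they are spread as evenly over states as the data are. This leads to the following question:

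> *Can a model-free offline algorithm learn arbitrarily many goals at the statistical price of one, when the data cover only the average behavior over goals?*

We show that it can, and we determine the rates. Let $C$ be the per-goal coefficient and $\bar C$ the goal-averaged one. The table suppresses the horizon and logarithms, including those of the class sizes.

| Result | Dynamics | Realized objects | Minimax-free | Suboptimality |
|---|---|---|---|---|
| Zhu and Zhang (2023) | any | value, policy, and model if stochastic | yes | $CN^{-1/12}$ |
| Zhan et al. (2022) | any | value, weights | no | $\mathrm{poly}(C)N^{-1/6}$ |
| Theorem 2(a) | deterministic | value | yes | $\sqrt{(\bar C+C/K)/N}$ |
| Theorem 2(b) | any | value, model | yes | $\sqrt{\bar C+C/K}\,N^{-1/4}$ |
| Theorem 2(c) | any | value, weights | no | $(\bar C/N)^{1/3}$ |

Here $K$ is the number of goals sampled per transition, and the term $C/K$ disappears if all goals are used. Theorem 3 gives lower bounds matching (a) with all goals, and (c). With $K=1$, part (a) attains the rate that Zhu and Zhang asked for in deterministic dynamics. We realize a different regularized value function from theirs, so neither realizability assumption implies the other.

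The main idea is to regularize the *total* load that all goals place on a state-action pair, and only when that load exceeds a fixed multiple of the data density. In the dual problem, each transition is then charged for its largest Bellman violation over goals instead of its average violation.

### 1.1 Related Work

**Offline GCRL and relabeling.** Updating all goals from one transition goes back to Kaelbling (1993) and was recently revisited by Matthews et al. (2026). Eysenbach et al. (2020) infer which goals to relabel with. These works do not give finite-sample bounds under partial coverage. Given a realizable model class, goal-averaged coverage is easy to exploit: model error does not depend on the goal, so the argument of Uehara and Sun (2022) gives an $N^{-1/2}$ rate by max-min planning. To our knowledge, no model-free or minimax-free counterpart has been published.

**Offline RL with realizability and partial coverage.** Zhan et al. (2022) obtained polynomial sample complexity from a realizable value function and density ratio. Rashidinejad et al. (2022) and Ozdaglar et al. (2023) reach $N^{-1/2}$ using completeness-type or gap conditions. Uehara et al. (2023) realize a soft $Q$-function and a multiplier. Liu, Snyder and Wei (2026) prove a second-order performance difference lemma for the regularized objective. Our Theorem 1 is in that spirit, but it compares unregularized returns with every covered policy. When the goal is treated as part of the state, the density-ratio coefficients in these works become per-goal coefficients.

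**Sources of the techniques.** One-sided penalties on Bellman inequalities appear in Desai et al. (2012) and, for goal reaching, in Wang et al. (2023). Our target resembles a Markovian traffic equilibrium (Baillon and Cominetti, 2008). Algorithm 2 combines three known ideas:

- antisymmetric pairwise tests (Baraud et al., 2017);
- on-policy contraction of the Bellman operator (Tsitsiklis and Van Roy, 1997);
- contraction of the flow operator in a divergence, used for policy evaluation by van der Laan and Kallus (2026).

Our lower bounds hide a trap behind a large pool of states, following Foster et al. (2022) and Liu, Snyder and Wei (2026). The stochastic instance adapts the construction of the latter. The deterministic instance needs a different mechanism, since it has no noise in which to hide a small value gap.

## 2 Preliminaries

**Basic notations.** We write $x_+=\max\{x,0\}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. For a nonnegative vector $m$, let $\langle m,h\rangle=\sum mh$ and $\|h\|_m^2=\langle m,h^2\rangle$. A bar denotes a sum over goals, as in $\bar m(s,a)=\sum_g m(s,a,g)$.

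**Goal-conditioned Markov decision process.** The sets $\mathcal S,\mathcal A,\mathcal G$ of states, actions and goals are finite, and $A=|\mathcal A|\ge2$. The unknown kernel $P(s'|s,a)$ does not depend on the goal. The reward $r(s,a;g)\in[0,1]$ can be evaluated for any goal, as relabeling requires. Tasks $(s_0,g)$ are drawn from $\rho$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. A policy $\pi(a|s,g)$ has occupancy and return
$$d^\pi(s,a,g)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}_\pi(s_t=s,\,a_t=a,\,g),\qquad J(\pi)=\langle d^\pi,r\rangle .$$
We write $PV(s,a;g)=\mathbb E_{s'\sim P(\cdot|s,a)}V(s';g)$.

**Offline GCRL with relabeling.** The learner has $N$ i.i.d. tuples $(s,a,s',\Gamma)$, where $(s,a)\sim\mu$ and $s'\sim P(\cdot|s,a)$. It also has $N$ independent tasks drawn from $\rho$. The distribution $\mu$ is unknown and arbitrary.

The nonempty set $\Gamma\subseteq\mathcal G$ contains the goals attached to the transition. It may be the logged goal, a set of hindsight goals, a random sample, or all of $\mathcal G$. The last choice requires no goal labels in the data. We write $z=(s,a,\Gamma)$, and $\hat{\mathbb E}$ denotes a sample average.

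**Function approximation.** Let $\mathbb B=[-H,H]^{\mathcal S\times\mathcal A\times\mathcal G}$. Each algorithm uses some of the following finite classes:

- a value class $\mathcal Q\subset\mathbb B$;
- a model class $\mathcal P$;
- a class $\mathcal F$ of pairs $(Q,w)$ with $Q\in\mathbb B$, $w(s,a,g)\ge0$ and $\bar w\le2B$, where $B$ is a parameter of the algorithm.

Let $\iota=\log(2M_0/\delta)$, where $M_0$ is the product of the sizes of the classes in use and $\delta$ is the failure probability.

**Offline data coverage assumption.** The following definition handles all relabeling schemes at once.

**Definition 1 (Concentrability under relabeling).** Let $C_\Gamma^\pi$ be the smallest $C$ such that, for all $(s,a)$ and $E\subseteq\mathcal G$,
$$\sum_{g\in E}d^\pi(s,a,g)\le C\,\mu(s,a)\Pr(\Gamma\cap E\ne\emptyset\mid s,a).$$
The *goal-averaged concentrability* is $\bar C^\pi=\max_{s,a}\bar d^\pi(s,a)/\mu(s,a)$.

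For a labeling distribution $\nu(g|s,a)$, let $C_\nu^\pi=\max d^\pi/(\mu\nu)$. This is the coefficient used by Zhu and Zhang (2023).

**Proposition 2.1.**

(a) If $\Gamma=\{g\}$ with $g\sim\nu$, then $C_\Gamma^\pi=C_\nu^\pi$.

(b) If $\Gamma=\mathcal G$, then $C_\Gamma^\pi=\bar C^\pi=\min_\nu C_\nu^\pi$.

(c) If $\Gamma$ consists of $K$ independent draws from $\nu$, then $C_\Gamma^\pi\le\bar C^\pi+C_\nu^\pi/K$.

The proof is in Appendix A.1. By part (b), $\bar C^\pi$ is the coverage that an oracle who knew $d^\pi$ could achieve by relabeling optimally.

**Example (bit flipping).** Let $\mathcal S=\mathcal G=\{0,1\}^\ell$ with $\ell\ge2$. An action flips one bit or does nothing. Take $r=\mathbb 1\{s=g\}$ and $\gamma=1-1/\ell$, and let $\rho,\mu,\nu$ be uniform. The optimal return is at least $\gamma^\ell\ge1/4$.

The event $\{s=g\}$ has data probability $2^{-\ell}$, so every policy satisfies $C_\nu^\pi\ge2^\ell J(\pi)$. In contrast, a policy that depends only on $s\oplus g$ has a uniform state marginal, and hence $\bar C^\pi\le\ell+1$. Such policies include an optimal policy and the entropy-regularized optimal policy.

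## 3 Algorithms

Fix a coverage budget $B\ge3$ and a temperature $\beta\in(0,1]$. Our loss is motivated by the program
$$\max_\pi\ J(\pi)-\beta\,\mathbb E_{d^\pi}\log\big(A\pi(a|s,g)\big)-\frac HB\,\mathbb E_\mu\Big(\frac{\bar d^\pi}{\mu}-B\Big)_+^2 .$$
The last term couples the goals. It vanishes whenever $\bar C^\pi\le B$, so its weight need not shrink with $N$. We work with a dual form of this program, modified so that its solution is bounded even when $\mu$ has zeros.

Let $\sigma$ be the convex function with $\sigma(0)=0$ and $\sigma'(x)=\min\{1,(1+x/H)_+\}$. It equals $x$ on $[0,\infty)$ and $-H/2$ on $(-\infty,-H]$. Define
$$V_Q(s;g)=\beta\log\frac1A\sum_a e^{\sigma(Q(s,a;g))/\beta},\qquad \pi_Q(a|s,g)\propto e^{\sigma(Q(s,a;g))/\beta},$$
$$e_Q=r+\gamma PV_Q-Q,\qquad u_Q(z)=\max_{g\in\Gamma}e_Q(s,a;g)_+,\qquad \psi(u)=B\Big(u+\frac{u^2}{4H}\Big).$$
The population loss is
$$L(Q)=(1-\gamma)\mathbb E_\rho V_Q+\mathbb E\,\psi(u_Q(z)).\tag{1}$$
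For $Q\in\mathbb B$ we have $V_Q\in[-H/2,H]$, $|e_Q|\le2H$ and $\psi'(u_Q)\in[B,2B]$.

Let $p_Q=\pi_Q\,\sigma'(Q)$, which is the gradient of $V_Q$ with respect to $Q$. It describes an agent that draws an action from $\pi_Q$, executes it with probability $\sigma'(Q)$, and otherwise stops. Stopping is only a device for defining weights. The deployed policy is always $\pi_Q$. Define
$$(\mathcal B_Qx)(s,a,g)=p_Q(a|s,g)\Big[(1-\gamma)\rho(s,g)+\gamma\sum_{\tilde s,\tilde a}P(s|\tilde s,\tilde a)\,x(\tilde s,\tilde a,g)\Big].$$
This map is an $\ell_1$ contraction. Its fixed point $m_Q$ is the *flow* of $Q$, and $n_Q(s,g)$ denotes the bracket at $x=m_Q$. Both have total mass at most one.

**Definition 2 (Equilibrium).** The *toll* of a weight function $w$ is $c_w(s,a)=2H(\bar w(s,a)/B-1)_+$. A pair $(Q^*,w^*)$ with $Q^*\in\mathbb B$, $w^*\ge0$ and $\bar w^*\le2B$ is an *equilibrium* if $\mu w^*=m_{Q^*}$ and
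$$Q^*=\max\{-H,\ r-c_{w^*}+\gamma PV_{Q^*}\}\quad\text{wherever }\mu(s,a)>0.\tag{2}$$

Thus every goal responds to one shared toll, which is charged only where the goals together overload the data.

**Proposition 3.1.**

(a) The loss $L$ is convex and has a global minimizer in $\mathbb B$.

(b) Let $Q^0$ be the ordinary soft-optimal $Q$-function, defined by $e_{Q^0}=0$. If $C_\Gamma^{\pi_{Q^0}}\le B$, then $Q^0$ minimizes $L$.

(c) Let $\Gamma=\mathcal G$. An equilibrium exists, and the first component of any equilibrium minimizes $L$.

The proof is in Appendix A.3. When (b) applies, as in the bit-flipping example, the target function does not depend on the data distribution.

### 3.1 $Q$-Learning in Deterministic Dynamics

In deterministic dynamics $PV_Q(s,a;g)=V_Q(s';g)$, so (1) has an unbiased sample version.

> **Algorithm 1: Tolled $Q$-learning**
>
> 1. Compute a minimizer $\hat Q$ over $\mathcal Q$ of
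> $$\hat L(Q)=(1-\gamma)\hat{\mathbb E}\,V_Q(s_0;g)+\hat{\mathbb E}\,\psi\Big(\max_{g\in\Gamma}\big[r(s,a;g)+\gamma V_Q(s';g)-Q(s,a;g)\big]_+\Big).$$
> 2. Output $\hat\pi=\pi_{\hat Q}$.

There is no adversarial function class and no separate policy fit. Evaluating the loss takes $|\Gamma|$ residuals per transition.

**Assumption 1 (Value realizability).** The class $\mathcal Q$ contains a minimizer $Q^*$ of $L$.

### 3.2 $Q$-Learning in Stochastic Dynamics

With stochastic transitions, $\hat L$ is biased. One remedy, taken from Zhu and Zhang (2023), is to fit $\hat P\in\mathcal P$ by maximum likelihood and replace $V_Q(s';g)$ by $\hat PV_Q(s,a;g)$. We call this the *plug-in version* of Algorithm 1.

**Assumption 2 (Model realizability).** $P\in\mathcal P$.

Our model-free algorithm instead takes $\Gamma=\mathcal G$ and learns the relabeling weights along with the values.

**Assumption 3 (Equilibrium realizability).** The class $\mathcal F$ contains an equilibrium $f^*=(Q^*,w^*)$.

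This is the usual assumption of one value function and one density ratio. The difference is that we bound only the sum of the weights over goals. The per-goal ratio $w^*/\nu$ may be exponentially large.

For $f=(Q,w)$ and $f'=(Q',w')$, let $t=(w-w')/(w+w')$, with $0/0=0$. Put $h=2t-t^2$ and $h_Q(s,g)=\sum_ap_Q(a|s,g)h(s,a,g)$. Define
$$\begin{aligned}
\mathcal L(Q,w)&=(1-\gamma)\mathbb E_\rho V_Q+\mathbb E_\mu\Big[\sum_g w\,e_Q-\frac{B}{4H}c_w^2\Big],\\
F(f,f')&=\mathbb E_\mu\sum_g w\,(h-\gamma Ph_Q)-(1-\gamma)\mathbb E_\rho h_Q,\\
G(f,f')&=\mathbb E_\mu\sum_g w'\,(Q-Q')(c_w-e_Q),\\
S(f,f')&=\mathcal L(Q,w')+\frac{\beta}{100H}\big(F(f,f')+H^{-2}G(f,f')\big).
\end{aligned}$$
Here $\mathcal L$ is a Lagrangian for (1). The terms $F$ and $G$ test the flow equation and the Bellman equation of $f$. All three are affine in $P$, so replacing $P$ by the observed next state gives an unbiased estimate $\hat S$.

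> **Algorithm 2: Tolled $Q$-learning with learned relabeling**
>
> 1. Let $\hat{\mathcal F}=\{(Q,w)\in\mathcal F:\hat{\mathbb E}\,\bar w\le2\}$.
> 2. Compute $(\hat Q,\hat w)\in\arg\min_{f\in\hat{\mathcal F}}\max_{f'\in\hat{\mathcal F}}\big[\hat S(f,f')-\hat S(f',f)\big]$.
> 3. Output $\hat\pi=\pi_{\hat Q}$.

## 4 Theoretical Guarantees

We first bound an estimation error for $\hat Q$, then convert it into a bound on the return, and finally show that the resulting rates are optimal.

Fix a minimizer $Q^*\in\mathbb B$ of $L$. Write $V^*,\pi^*,p^*,e^*,u^*,m,n$ for the objects associated with $Q^*$. In particular, $\pi^*=\pi_{Q^*}$ is a regularized policy. Our measure of error is
$$\mathcal R(Q)=\langle n,R_Q\rangle,\qquad R_Q=V_Q-V^*-\sum_ap^*\,(Q-Q^*)\ge0 .$$

### 4.1 Analysis of $Q$-Learning

**Lemma 1 (Error of Algorithm 1).** In deterministic dynamics, with probability at least $1-\delta$,
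$$\mathcal R(\hat Q)\le3\min_{Q\in\mathcal Q}\big[L(Q)-L(Q^*)\big]+O(BH\iota/N).$$
In arbitrary dynamics, under Assumptions 1 and 2, the plug-in version satisfies $\mathcal R(\hat Q)\lesssim BH\sqrt{\iota/N}$ with probability at least $1-\delta$.

**Lemma 2 (Error of Algorithm 2).** Under Assumption 3, with probability at least $1-\delta$,
$$\mathcal R(\hat Q)\lesssim\frac{\beta^2}{H}+\frac{BH^4\iota}{\beta N}.$$

*Proof sketch.* In deterministic dynamics, the excess loss controls its own variance. In stochastic dynamics, the Lagrangian gap does not. Its variance depends on the distances from $Q$ to $Q^*$ and from $w$ to $w^*$, and the tests $G$ and $F$ control these two distances. In each variance bound, Cauchy–Schwarz over goals costs only the total weight $\bar w\le2B$.

Full proofs are in Appendix B.

### 4.2 Analysis of the Learned Policy

**Theorem 1 (Suboptimality of $\pi_Q$).** In arbitrary dynamics, for every $Q\in\mathbb B$ and every policy $\pi$ with $C_\Gamma^\pi\le B/3$,
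$$J(\pi)-J(\pi_Q)\le13\beta\log A+14H\,\mathcal R(Q)/\beta .$$

The bound is linear in $\mathcal R(Q)$, and it assumes no coverage of $\pi_Q$ or of an optimal policy. The proof, in Appendix C, shows that $\pi_Q$ incurs at least $3/8$ of the equilibrium's expected toll, up to a small error, whereas a covered comparator incurs at most $1/3$ of it. A comparison of returns net of tolls then yields a comparison of true returns.

### 4.3 Main Theorem: Statistical Rate of Suboptimality

**Theorem 2 (Upper bounds).** In each case below, suppose the stated assumptions hold for the stated $\beta$. Then, with probability at least $1-\delta$, the bound holds simultaneously for all $\pi$ with $C_\Gamma^\pi\le B/3$.

(a) In deterministic dynamics, under Assumption 1, Algorithm 1 with $\beta=H\sqrt{B\iota/(N\log A)}$ satisfies
$$J(\pi)-J(\hat\pi)\lesssim H\sqrt{\frac{B\,\iota\log A}{N}} .$$

(b) In arbitrary dynamics, under Assumptions 1 and 2, the plug-in version with $\beta=H\sqrt{B/\log A}\,(\iota/N)^{1/4}$ satisfies
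$$J(\pi)-J(\hat\pi)\lesssim H\sqrt{B\log A}\,\Big(\frac{\iota}{N}\Big)^{1/4}.$$

(c) In arbitrary dynamics, with $\Gamma=\mathcal G$ and under Assumption 3, Algorithm 2 with $\beta=(BH^5\iota/(N\log A))^{1/3}$ satisfies
$$J(\pi)-J(\hat\pi)\lesssim\Big(\frac{BH^5\iota\log^2A}{N}\Big)^{1/3}.$$

*Proof.* Substitute Lemmas 1 and 2 into Theorem 1. If the stated $\beta$ exceeds one, the bound is trivial. ∎

By Proposition 2.1, we may take $B=3\bar C^\pi$ when all goals are used, and $B=3(\bar C^\pi+C_\nu^\pi/K)$ with $K$ sampled goals. In bound (a), doubling $K$ is therefore about as useful as doubling the dataset, until $K$ reaches $C_\nu^\pi/\bar C^\pi$.

In the bit-flipping example, part (a) gives an $\epsilon$-optimal policy for $2^\ell$ goals from $\tilde O(\ell^3\iota/\epsilon^2)$ random transitions. It requires only that $\mathcal Q$ contain the ordinary soft-optimal $Q$-function.

### 4.4 Optimality of the Rates

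For a family of instances sharing $\mathcal S,\mathcal A,\mathcal G,r,\rho$ and the function class, define the minimax risk
$$\mathfrak M=\inf_{\text{learner}}\ \sup_{\text{instance}}\ \mathbb E\Big[\max_{\pi:\,\bar C^\pi\le B/3}J(\pi)-J(\hat\pi)\Big].$$
The learner knows all shared objects and may output any policy.

**Theorem 3 (Lower bounds).** Let $\gamma=1/2$, $\Gamma=\mathcal G$, $B\ge36$ and $\beta\in(0,1/2]$. Let $D\ge1$ be an integer, and let $N$ exceed an absolute constant.

(a) There is a family of deterministic instances satisfying Assumption 1, with $|\mathcal Q|\le2^{D+1}$ and $A\lesssim\sqrt N$, for which
$$\mathfrak M\gtrsim\frac1{\log N}\min\Big\{1,\ \beta+\frac{BD}{\beta N}\Big\}.$$

(b) There is a family of instances satisfying Assumption 3, with $|\mathcal F|\le2^{D+1}$ and $A=2$, for which
$$\mathfrak M\gtrsim\frac1{\log^2N}\min\Big\{1,\ \beta+\frac{BD}{\beta^2N}\Big\}.$$

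The proof is in Appendix D. For constant $H$, these bounds match Theorem 1 combined with Lemmas 1 and 2 at every temperature, up to logarithms. Hence no learner and no choice of $\beta$ can improve the polynomial dependence on $B$, $\iota$ or $N$ in Theorem 2(a) and (c).

## 5 Conclusions

Model-free offline GCRL does not need coverage goal by goal. Coverage of the goal-averaged occupancy suffices under realizability, in both deterministic and stochastic dynamics, and the number of goals does not appear in the resulting optimal rates.

Three limitations remain. We have not optimized the dependence on the horizon. Using all goals can be computationally expensive, although Algorithm 1 lets one trade this cost against data through $K$. Finally, Algorithm 2 solves a minimax problem, and we do not know whether the minimax-free rate of Theorem 2(b) can be improved to $N^{-1/2}$.

## A Proofs for the Propositions in Sections 2 and 3

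### A.1 Proof of Proposition 2.1

Part (a) and the first equality in (b) follow from Definition 1. Summing $d^\pi\le C_\nu^\pi\mu\nu$ over goals gives $\bar C^\pi\le C_\nu^\pi$, with equality for $\nu=d^\pi/\bar d^\pi$.

For (c), fix $(s,a)$ and $E$, and put $y=\nu(E|s,a)$. A minimum is at most a weighted average, so
$$\sum_{g\in E}d^\pi(s,a,g)\le\mu(s,a)\min\{\bar C^\pi,C_\nu^\pi y\}\le\mu(s,a)\frac{Ky}{1+Ky}\Big(\bar C^\pi+\frac{C_\nu^\pi}K\Big).$$
Finally, $\Pr(\Gamma\cap E\ne\emptyset\mid s,a)=1-(1-y)^K\ge Ky/(1+Ky)$. ∎

We record one consequence of Definition 1. Apply it to the level sets of a function $h\ge0$ and integrate over the levels. This gives
$$\langle d^\pi,h\rangle\le C_\Gamma^\pi\ \mathbb E\max_{g\in\Gamma}h(s,a,g).\tag{3}$$

### A.2 Key Lemmas

**Lemma 3 (Flow identity).** Let $Q,Q^*\in\mathbb B$ be arbitrary, with $R_Q$ and the starred objects defined as in Section 4. Then
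$$(1-\gamma)\mathbb E_\rho(V_Q-V^*)+\langle m,e_Q-e^*\rangle=\langle n,R_Q\rangle,\tag{4}$$
and at every $(s,g)$,
$$\beta\,\mathrm{KL}(\pi^*\|\pi_Q)+\frac H2\sum_a\pi^*\big(\sigma'(Q)-\sigma'(Q^*)\big)^2\le R_Q\le4H.\tag{5}$$

*Proof.* By the definition of $n$, the left side of (4) equals $\langle n,V_Q-V^*\rangle-\langle m,Q-Q^*\rangle$. Since $m=np^*$, this proves (4).

Next, $\beta\log(A\pi_Q)=\sigma(Q)-V_Q$ gives
$$R_Q=\beta\,\mathrm{KL}(\pi^*\|\pi_Q)+\sum_a\pi^*\big[\sigma(Q)-\sigma(Q^*)-\sigma'(Q^*)(Q-Q^*)\big].$$
The function $\sigma$ is convex and $\sigma'$ is $1/H$-Lipschitz, so each bracket is at least $\frac H2(\sigma'(Q)-\sigma'(Q^*))^2$. The upper bound follows from the ranges of $V_Q$ and $Q$. ∎

**Lemma 4 (Optimality conditions).** A function $Q^*\in\mathbb B$ minimizes $L$ if and only if there are weights $w^*(z,g)\ge0$ such that, for every $z$ of positive probability:

1. $w^*(z,g)>0$ only if $g\in\Gamma$ and $e^*(s,a;g)=u^*(z)$;
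2. $\bar w^*(z)\le\psi'(u^*(z))$, with equality if $u^*(z)>0$;

and, in addition:

3. $\langle m,h\rangle=\mathbb E\sum_gw^*(z,g)h(s,a,g)$ for all $h$.

In that case, for all $Q\in\mathbb B$,
$$L(Q)-L(Q^*)\ge\mathcal R(Q)+\frac B{4H}\mathbb E(u_Q-u^*)^2+\mathbb E\sum_gw^*(u_Q-e_Q),\tag{6}$$
and all three terms are nonnegative.

*Proof.* First, clipping any $Q$ to $\mathbb B$ cannot increase $L$. Clipping does not increase $V_Q$. It therefore does not increase $e_Q$ at entries that are raised or unchanged. At entries lowered to $H$, the new residual is at most $1+\gamma H-H=0$. Thus minimizing over $\mathbb B$ is the same as minimizing globally.

Write $L(Q)=(1-\gamma)\mathbb E_\rho V_Q+\Phi(e_Q)$, where $\Phi(e)=\mathbb E\psi(\max_\Gamma e_+)$ is finite and convex, and $V_Q,e_Q$ are continuously differentiable in $Q$. The subgradients of $\Phi$ at $e^*$ are exactly the functionals $h\mapsto\mathbb E\sum_gw^*h$ with $w^*$ satisfying conditions 1 and 2.

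By the subdifferential chain rule (Rockafellar and Wets, 1998, Theorem 10.6), at a minimizer there is such a subgradient $x$ for which $(1-\gamma)\mathbb E_\rho V_Q+\langle x,e_Q\rangle$ has zero gradient at $Q^*$. That gradient is $\mathcal B_{Q^*}x-x$. Hence $x=m$, which is condition 3.

Conversely, conditions 1–3 and identity (4) give
$$L(Q)-L(Q^*)=\mathcal R(Q)+\mathbb E\big[\psi(u_Q)-\psi(u^*)-\bar w^*(u_Q-u^*)\big]+\mathbb E\sum_gw^*(u_Q-e_Q).$$
The bracket equals $\frac B{4H}(u_Q-u^*)^2+(\psi'(u^*)-\bar w^*)(u_Q-u^*)$. Its second term is nonnegative by condition 2. This proves (6), and with it optimality. ∎

### A.3 Proof of Proposition 3.1

(a) The maps $Q\mapsto V_Q$ and $Q\mapsto e_Q$ are coordinatewise convex, and $\Phi$ is convex and nondecreasing. Hence $L$ is convex. Existence follows from the clipping argument and compactness of $\mathbb B$.

(b) Since $Q^0$ takes values in $[0,H]$, its flow is $d^{\pi_{Q^0}}$. Apply Lemma 3 with base point $Q^0$, and then (3). For every $Q\in\mathbb B$,
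$$(1-\gamma)\mathbb E_\rho(V_{Q^0}-V_Q)\le\langle d^{\pi_{Q^0}},e_Q\rangle\le B\,\mathbb Eu_Q\le\mathbb E\psi(u_Q).$$
Thus $L(Q^0)\le L(Q)$.

(c) Let $Q_1\in\mathbb B$ minimize $L$, and set $c=u_{Q_1}$. The map $Q\mapsto\max\{-H,r-c+\gamma PV_Q\}$ is a monotone contraction of $\mathbb B$, and it sends $Q_1$ to a function that is at most $Q_1$. Its fixed point $Q^*$ therefore satisfies $Q^*\le Q_1$ and $u^*\le c$. So $Q^*$ is also a minimizer, and $u^*=c$ on the support of $\mu$.

Take $w^*$ from Lemma 4 and extend it by zero. Condition 2 gives $c_{w^*}=u^*$ on the support of $\mu$, and condition 3 gives $\mu w^*=m$. Hence $(Q^*,w^*)$ is an equilibrium.

Conversely, let $(Q^*,w^*)$ be an equilibrium and let $\mu(s,a)>0$. By (2), $e^*\le c_{w^*}$. If $w^*(s,a,g)>0$, then $m(s,a,g)>0$, which forces $Q^*>-H$ and so $e^*=c_{w^*}$ there. It follows that $u^*=c_{w^*}$, and conditions 1–3 hold. ∎

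## B Proofs for $Q$-Learning

Write $\Delta Q=Q-Q^*$ and $\Delta V=V_Q-V^*$.

### B.1 Proof of Lemma 1

**Deterministic dynamics.** Let $\mathcal E=L(Q)-L(Q^*)$, and let $\hat{\mathcal E}$ be its sample version. The transition summand of $\hat{\mathcal E}$ is $O(BH)$ in absolute value. By (6),
$$\mathbb E\big(\psi(u_Q)-\psi(u^*)\big)^2\le4B^2\,\mathbb E(u_Q-u^*)^2\le16BH\mathcal E .$$

The task summand $(1-\gamma)\Delta V(s_0;g)$ is $O(1)$. Apply (4) with $\rho$ replaced by the point mass at $(s_0,g)$. The resulting flows have mass at most one, and their averages under $\rho$ are $m$ and $n$. Jensen's inequality gives
$$\mathbb E_\rho\big((1-\gamma)\Delta V\big)^2\le2\|R_Q\|_n^2+2\|e_Q-e^*\|_m^2 .$$
By (5) and (6), $\|R_Q\|_n^2\le4H\mathcal E$.

Wherever $w^*>0$, we have $e_Q-e^*=(u_Q-u^*)-(u_Q-e_Q)$ and $0\le u_Q-e_Q\le4H$. Hence
$$\|e_Q-e^*\|_m^2\le4B\,\mathbb E(u_Q-u^*)^2+8H\,\mathbb E\sum_gw^*(u_Q-e_Q)\le16H\mathcal E .$$

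Bernstein's inequality and a union bound now give $|\hat{\mathcal E}-\mathcal E|\le\mathcal E/2+O(BH\iota/N)$ for all $Q\in\mathcal Q$. Since $\hat Q$ minimizes $\hat{\mathcal E}$, and $\mathcal R\le\mathcal E$ by (6), the first claim follows.

**Plug-in version.** We use the standard guarantee for maximum likelihood over a finite realizable class (van de Geer, 2000): with probability at least $1-\delta$,
$$\mathbb E_\mu\|\hat P-P\|_{\rm TV}^2\lesssim\log(|\mathcal P|/\delta)/N .$$
Uniformly in $g$ and $Q$, we have $|(\hat P-P)V_Q|\lesssim H\|\hat P-P\|_{\rm TV}$. Replacing $P$ by $\hat P$ therefore changes $L(Q)$ by $O(BH\sqrt{\iota/N})$. Hoeffding's inequality, with a union bound over $\mathcal Q\times\mathcal P$, bounds the sampling error by the same quantity. Thus $\mathcal R(\hat Q)\le L(\hat Q)-L(Q^*)\lesssim BH\sqrt{\iota/N}$. ∎

### B.2 Proof of Lemma 2

Let $\phi(x,y)=(x-y)^2/(x+y)$ on $[0,\infty)^2$, with $\phi(0,0)=0$. For nonnegative vectors, let $\Lambda(x,y)=\sum_i\phi(x_i,y_i)$. We use three standard facts about this triangular discrimination.

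- The function $\phi$ is convex and positively homogeneous, and hence subadditive.
- The function $\sqrt\Lambda$ is a metric. For scalars $x<y<z$, the triangle inequality is Jensen's inequality for $t^{-1/2}$ at the points $x+y$ and $y+z$, with weights proportional to $y-x$ and $z-y$. Other orderings follow by monotonicity, and the vector case by Minkowski's inequality.
- We have $\phi(x,y)\le\min\{|x-y|,\,2(\sqrt x-\sqrt y)^2\}$. In particular, $\Lambda\le2\,\mathrm{KL}$ for distributions.

Fix $f=(Q,w)$ and put
$$c^*=c_{w^*},\qquad \mathcal E=\mathcal R(Q)+\frac B{4H}\mathbb E_\mu(c_w-c^*)^2,\qquad \Lambda_f=\Lambda(\mu w,m),\qquad W=\|\Delta Q\|_m^2+H^2\Lambda_f .$$
We have $\Delta V=\sum_ap^*\Delta Q+R_Q$. Jensen's inequality, (5) and the definition of $n$ give
$$\|\Delta V\|_n\le\|\Delta Q\|_m+2\sqrt{H\mathcal E},\qquad (1-\gamma)\mathbb E_\rho(\Delta V)^2+\gamma\langle m,P(\Delta V)^2\rangle=\|\Delta V\|_n^2.\tag{7}$$

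**Step 1: the Lagrangian.** By (4), $\mathcal L(Q,w^*)-\mathcal L(Q^*,w^*)=\mathcal R(Q)$.

The toll $c_w$ minimizes the $\frac B{2H}$-strongly convex function $u\mapsto\psi(u)-\bar wu$ over $u\ge0$, and the minimum value is $-\frac B{4H}c_w^2$. On the support of $\mu$ we have $e^*\le c^*$, with equality where $w^*>0$. Therefore
$$\mathcal L(Q^*,w^*)-\mathcal L(Q^*,w)\ge\mathbb E_\mu\big[(\psi(c^*)-\bar wc^*)-(\psi(c_w)-\bar wc_w)\big]\ge\frac B{4H}\mathbb E_\mu(c_w-c^*)^2 .$$
Adding the two relations gives $\mathcal L(Q,w^*)-\mathcal L(Q^*,w)\ge\mathcal E$.

**Step 2: the Bellman test.** By (2), on the support of $\mu$ the difference $c^*-e^*$ is nonnegative, and it vanishes unless $Q^*=-H\le Q$. Hence $G(f^*,f)\le0$.

In the other direction,
$$G(f,f^*)=\big\langle m,\ \Delta Q\,(c_w-c^*+\Delta Q-\gamma P\Delta V)\big\rangle .$$
Since $\bar w^*\le2B$, we have $\|c_w-c^*\|_m^2\le8H\mathcal E$. Cauchy–Schwarz, (7) and $1-\sqrt\gamma\ge1/(2H)$ yield
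$$G(f,f^*)\ge(1-\sqrt\gamma)\|\Delta Q\|_m^2-5\sqrt{H\mathcal E}\,\|\Delta Q\|_m\ge\frac{\|\Delta Q\|_m^2}{4H}-25H^2\mathcal E .$$

**Step 3: the flow test.** With $x=\mu w$, we have $F(f,f')=\langle x-\mathcal B_Qx,h\rangle$. In particular, $F(f^*,f)=0$.

For $f'=f^*$, the function $h$ is a subgradient of $\Lambda(\cdot,m)$ at $x$. Indeed, where $x+m>0$ it equals the partial derivative. Where $x=m=0$, the subgradient inequality follows from $h\le1$ and $\phi(y,0)=y$. Thus
$$F(f,f^*)\ge\Lambda_f-\Lambda(\mathcal B_Qx,m).$$

Subadditivity and homogeneity give $\Lambda(\mathcal B_Qx,\mathcal B_Qm)\le\gamma\Lambda_f$. It remains to bound $\Lambda_0:=\Lambda(\mathcal B_Qm,m)=\Lambda(np_Q,np^*)$. Compare both $p_Q$ and $p^*$ with $\pi^*\sigma'(Q)$ to get
$$\Lambda_0\le\Big\langle n,\ 4\,\mathrm{KL}(\pi^*\|\pi_Q)+2\sum_a\pi^*\,|\sigma'(Q)-\sigma'(Q^*)|\Big\rangle\le\frac{4\mathcal E}\beta+\frac\beta{2H}.$$
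The second inequality uses $|y|\le Hy^2/\beta+\beta/(4H)$ and (5). By the triangle inequality,
$$F(f,f^*)\ge\Lambda_f-\big(\sqrt{\gamma\Lambda_f}+\sqrt{\Lambda_0}\big)^2\ge\frac{\Lambda_f}{2H}-3H\Lambda_0\ge\frac{\Lambda_f}{2H}-\frac{12H\mathcal E}\beta-\frac{3\beta}2 .$$

Let $T(f,f')=S(f,f')-S(f',f)$, with sample version $\hat T$. Combining Steps 1–3 and using $\beta\le1$,
$$T(f,f^*)\ge\frac{\mathcal E}2+\frac{\beta W}{400H^4}-\frac{\beta^2}H.\tag{8}$$

**Step 4: concentration.** We may assume that $N$ is at least a large constant times $B\iota$, since otherwise the lemma follows from $\mathcal R\le4H$. We have $\mathbb E_\mu\bar w^*\le1$. By Chernoff's bound, with probability at least $1-\delta/2$, the set $\hat{\mathcal F}$ contains $f^*$ and all its members satisfy $\mathbb E_\mu\bar w\le4$. From now on, consider only candidates satisfying the latter inequality.

The transition summand of $\hat{\mathcal L}(Q,w^*)-\hat{\mathcal L}(Q^*,w)$ has absolute value at most
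$$\sum_gw^*\big(\gamma|\Delta V(s';g)|+|\Delta Q|\big)+4H\sum_g|w-w^*| ,$$
which is $O(BH)$. Cauchy–Schwarz over goals gives
$$\Big(\sum_gw^*y_g\Big)^2\le2B\sum_gw^*y_g^2,\qquad\Big(\sum_g|w-w^*|\Big)^2\le4B\sum_g\phi(w,w^*).$$
Together with (7), these show that the summand has second moment $O(B(W+H\mathcal E))$. By (7), the same bound holds for the task summand. By Bernstein's inequality and the AM–GM inequality, the deviation of this part of $\hat T(f,f^*)$ is at most
$$\frac{\beta W}{400H^4}+\frac{\mathcal E}4+O\Big(\frac{BH^4\iota}{\beta N}\Big).$$

The summands of $\hat F$ and $H^{-2}\hat G$, in either order of the arguments, are $O(1+\bar w+\bar w^*)$. They have range $O(B)$ and second moment $O(B)$. Their contribution to the deviation is therefore
$$O\Big(\frac\beta H\sqrt{\frac{B\iota}N}\Big)\lesssim\frac{\beta^2}H+\frac{B\iota}N .$$

Combining these bounds with (8) and a union bound, with probability at least $1-\delta$,
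$$\hat T(f,f^*)\ge\frac{\mathcal E}4-\zeta\quad\text{for all }f\in\hat{\mathcal F},\qquad\text{where }\zeta=O\Big(\frac{\beta^2}H+\frac{BH^4\iota}{\beta N}\Big).$$
By antisymmetry, $\max_{f'\in\hat{\mathcal F}}\hat T(f^*,f')\le\zeta$. The selected pair $\hat f$ therefore satisfies $\hat T(\hat f,f^*)\le\zeta$, and so $\mathcal R(\hat Q)\le8\zeta$. ∎

## C Proof of Theorem 1

**Step 1: two laws on episodes.** Draw $(s_0,g)\sim\rho$. At step $t$, draw an action $a_t$ and execute it with probability $\sigma'(Q^*(s_t,a_t;g))$. If it is not executed, end the episode. After an executed action, move to $s_{t+1}\sim P$ with probability $\gamma$, and otherwise end the episode.

Let $\mathbb E^*$ and $\mathbb E^Q$ denote expectations when actions are drawn from $\pi^*$ and $\pi_Q$, respectively. The execution rule uses $Q^*$ in both cases.

Under $\mathbb E^*$, the expected numbers of visits and executions are $Hn$ and $Hm$. By the chain rule and (5), the KL divergence of the first law from the second is
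$$\kappa=H\langle n,\mathrm{KL}(\pi^*\|\pi_Q)\rangle\le H\mathcal R(Q)/\beta .$$
Let $Y\in[0,M]$ be a function of the episode. Apply the Donsker–Varadhan inequality to $\pm Y/M$, and use $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. This gives
$$\tfrac12(\mathbb E^*Y-M\kappa)\le\mathbb E^QY\le2(\mathbb E^*Y+M\kappa).\tag{9}$$

Let $r_t$ and $e_t$ be the values of $r$ and $e^*$ at step $t$ if the action is executed, and zero otherwise. Both policies have full support, so the two laws have the same support. Every executed triple therefore has $m>0$, and Lemma 4 gives $e_t\ge0$. Define
$$x_t=-\beta\log\pi^*(a_t|s_t,g)\ge0,\qquad X=\sum_tx_t,\qquad Z=\sum_te_t .$$
Then $\mathbb E^*X\le H\beta\log A$ and $\mathbb E^*Z=H\langle m,e^*\rangle$.

**Step 2: truncating the toll.** Convexity gives $\sigma(y)\le\sigma'(y)y$. Hence
$$V^*\le\sum_a\pi^*\sigma(Q^*)\le\sum_ap^*\,(r-e^*+\gamma PV^*).$$
Iterating shows that, under $\mathbb E^*$, the expected remaining toll from a state is at most $H-V^*$. Given that the action at step $t$ is executed, the expectation of $\sum_{j\ge t}e_j$ is therefore at most
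$$e^*+\gamma(H-PV^*)=r+\gamma H-Q^*\le2H .$$
Since $Z^2\le2\sum_te_t\sum_{j\ge t}e_j$, we obtain $\mathbb E^*Z^2\le4H\,\mathbb E^*Z$. The inequality $\min\{Z,4H\}\ge Z-Z^2/(16H)$ then gives
$$\mathbb E^*\min\{Z,4H\}\ge\tfrac34\,\mathbb E^*Z.\tag{10}$$

**Step 3: the return of $\pi_Q$.** For every action $a_t$,
$$V^*(s_t;g)\le x_t+\sigma(Q^*)\le x_t+\sigma'(Q^*)\,(r-e^*+\gamma PV^*).$$
Let $\tau$ be the first $t$ with $\sum_{j\le t}x_j>H$, and let $\tau=\infty$ if there is none. The event $\{t<\tau\}$ is determined before the execution coin of step $t$ is tossed. The episode length is dominated by a geometric variable. We may therefore sum the display over $t<\tau$ and take expectations. Using $V^*\le H$, we get
$$\mathbb E_\rho V^*\le\mathbb E^Q\Big[\sum_{t<\tau}(x_t+r_t-e_t)+H\,\mathbb 1\{X>H\}\Big].$$
We bound the terms on the right as follows.

- Both $\sum_{t<\tau}x_t$ and $H\mathbb 1\{X>H\}$ are at most $\min\{X,H\}$.
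- We have $\sum_{t<\tau}e_t\ge\min\{Z,4H\}-4H\mathbb 1\{X>H\}$.
- Rewards are nonnegative, so $\mathbb E^Q\sum_{t<\tau}r_t\le HJ(\pi_Q)$.

Consequently,
$$HJ(\pi_Q)\ge\mathbb E_\rho V^*+\mathbb E^Q\min\{Z,4H\}-6\,\mathbb E^Q\min\{X,H\}.$$
Apply (9) and (10), and divide by $H$:
$$J(\pi_Q)\ge(1-\gamma)\mathbb E_\rho V^*+\tfrac38\langle m,e^*\rangle-12\beta\log A-14\kappa.\tag{11}$$

**Step 4: the comparator.** Since $\sigma(y)\ge y$, we have $V^*\ge Q^*-\beta\log A$ for every action. Averaging under $d^\pi$ and using its flow equation gives
$$(1-\gamma)\mathbb E_\rho V^*\ge J(\pi)-\langle d^\pi,e^*\rangle-\beta\log A.\tag{12}$$
By (3) and Lemma 4,
$$\langle d^\pi,e^*\rangle\le\tfrac B3\,\mathbb Eu^*\le\tfrac13\,\mathbb E[\bar w^*u^*]=\tfrac13\langle m,e^*\rangle .$$
Combining this with (11), (12) and $\langle m,e^*\rangle\ge0$ proves the theorem. ∎

## D Proof of Theorem 3

Here $H=2$. Call $1-r$ the *cost*, so the expected discounted cost of a policy is $2(1-J)$. Costs are zero unless specified. Every instance has an absorbing state $\bot$.

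For a toll $c$ specified below, let $Q$ solve $Q=r-c+\gamma PV_Q$. We call $2-Q$ and $2-V_Q$ *soft costs*. In all our instances $Q\in[0,2]$, so its flow $m$ is the occupancy of $\pi_Q$. By Definition 2, the pair $(Q,m/\mu)$ is an equilibrium provided that
$$\bar m/\mu=B(1+c/4)\ \text{ where }c>0,\qquad \bar m/\mu\le B\ \text{ elsewhere}.\tag{13}$$
In that case $Q$ also minimizes $L$, by Proposition 3.1(c).

### D.1 The Term $\beta$

Take one goal, two actions and $2N$ equally likely start states. At each start state, one action leads to a state $z_1$ and the other to a state $z_2$. An independent fair bit decides which action leads where.

At $z_1$ the two actions cost $0$ and $1$. At $z_2$ both cost $\beta\log\frac{2}{1+e^{-1/\beta}}\ge\beta/2$. Both states then lead to $\bot$. Let $\mu$ put mass $1/4$, spread uniformly, on each of the start layer, $z_1$, $z_2$ and $\bot$.

Every policy has $\bar C^\pi\le8$, so (13) holds with $c=0$. The soft costs of $z_1$ and $z_2$ agree, so a single pair $(Q,w)$ is an equilibrium for all values of the bits.

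At least half of the start states have no observed transition. From each of these, the learner goes to $z_2$ with average probability $1/2$. Hence $\mathfrak M\gtrsim\beta$ for this family, in both parts of the theorem.

Now put
$$\Delta=3\max\{\beta,1/N\}\log N .$$
If $\Delta$ exceeds a small absolute constant, then $\beta\gtrsim1/\log N$ because $N$ is large, and the theorem follows. We assume from now on that $\Delta$ is small. It suffices to construct families giving the second term in each bound.

### D.2 A Hidden Trap

The two remaining constructions share the following structure. Let $M=N^3$. The start states are $x_{i,t}$ for $i\in[D]$ and $t\in[M]$. A task starts at a uniformly chosen start state with probability $\eta$, to be fixed later, and otherwise starts at $\bot$.

An instance is indexed by $\theta\in\{0,1\}^D$, a bit $b$, and a bijection $\varphi$ from $[D]\times[M]\times\{0,1\}$ onto a *pool* of states. We draw all three independently and uniformly. The number of actions is even.

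From $x_{i,t}$, a *head* described below leads to two exits $q\in\{0,1\}$. The transitions after the head are as follows.

- Exit $q$ is the pool state $\varphi(i,t,q)$. From it, every action leads to a state $z_{\rm safe}$ if $q=\theta_i$, and to a state $z_{\rm trap}$ otherwise.
- At $z_{\rm safe}$, even actions lead to $\bot$ and odd actions lead to a state $\times$.
- At $z_{\rm trap}$, actions of parity $b$ lead to $\bot$ and the others lead to $\times$.
- At $\times$, every action costs $1$ and leads to $\bot$.

There are no tolls outside the head. The states $z_{\rm safe}$ and $z_{\rm trap}$ have the same soft cost, which is at most $\beta\log2$. Hence all pool states have the same soft cost, at most $\beta/2$. It follows that $Q$ depends only on $(\theta,b)$.

In each head, $\pi_Q$ will make a designated *nominal* choice with probability at least $1-\xi$, where $\xi=(A+1)N^{-3}$. The nominal choice never leads to the exit $1-\theta_i$.

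Outside the head, $\mu$ is uniform over actions and assigns the following masses:

- $1/8$ to the pool, in proportion to the flow $\bar m$;
- $1/8$ to each of $z_{\rm safe}$ and $\times$;
- $\xi$ to $z_{\rm trap}$;
- the remainder, which will be at least $1/8$, to $\bot$.

Our comparators use only the exit $\theta_i$, play a uniform even action at $z_{\rm safe}$, and play uniformly at the other states outside the head. Both they and $\pi_Q$ have density ratios at most $12\le B/3$ outside the head.

**Ideal samples.** We modify the sampling law in two ways.

First, in the definition of $\mu$, use the flows of the nominal choices in place of those of $\pi_Q$, and move the mass of $z_{\rm trap}$ to $\bot$. This changes the law of the dataset by $O(N\xi)$ in total variation.

Second, replace every pool state appearing in the dataset by an independent uniform pool state. Each transition contains at most one pool state. Except with probability $O(N^2/M)$, the indices $(i,t,q)$ of these states are distinct, and their images under $\varphi$ are then a uniform sample without replacement. So this step changes the law by $O(N^2/M)$.

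The resulting *ideal* samples are i.i.d. Their law does not depend on $b$, and it depends on $\theta$ only through transitions out of the start states. The cost of a policy does not depend on $\varphi$ and is at most $2\eta$. Passing to ideal samples therefore changes the learner's average cost by only $O(\eta/N)$.

### D.3 Proof of Part (a)

**The head.** Let $L$ be the smallest even integer with $L\ge\Delta^{-1/2}$. The goals are $j=1,\dots,L$, drawn independently of the start state with probabilities
$$p_j=\frac2{L+1}\sin^2\frac{\pi j}{L+1}.$$
Set $p_0=p_{L+1}=0$. There are $A=L+2$ actions.

At $x_{i,t}$, action $k\in\{0,\dots,L\}$, called *lane* $k$, leads to a state $y_{i,t,k}$. The last action, called *opting out*, costs $1/64$ and leads to $\bot$. At $y_{i,t,k}$, an action of parity $q$ leads to exit $q$. For goal $j$, this action costs $0$ if $k=j-q$, and $1$ otherwise.

Place on lane $k$ the toll
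$$c_k=k\Delta\ \text{ if }\theta_i=1,\qquad c_k=(L-k)\Delta\ \text{ if }\theta_i=0 .$$
The nominal choice for goal $j$ is lane $j-\theta_i$, followed by a uniform action of parity $\theta_i$. Changing $\theta_i$ thus moves every goal to a neighboring lane, while barely changing the total load on any lane.

The nominal lane has soft cost at most $L\Delta+\beta$. Lane $j-1+\theta_i$ has soft cost exactly $\Delta$ higher. The other lanes have soft cost at least $1/2$, and opting out costs $1/64$. For small $\Delta$, every alternative to the nominal lane is therefore worse by at least $\Delta$. At the next state, the wrong parity is worse by $1$. Hence $\pi_Q$ deviates from the nominal choice with probability at most $(A+1)e^{-\Delta/\beta}\le\xi$.

**The data distribution.** On each lane, set $\mu=\bar m/(B(1+c_k/4))$. Put mass $1/8$ uniformly on the opt-out pairs, and mass $1/8$ uniformly on the pairs $(y_{i,t,k},a)$.

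From a start state, $\pi_Q$ uses each lane with probability at most $2/(L+1)+\xi\le3/(L+1)$. At a $y$-state, it uses each action with probability at most $2/A$. Its density ratios off the lanes are therefore at most $12$. Thus (13) holds, and Assumption 1 is satisfied with $|\mathcal Q|\le2^{D+1}$.

**The comparator.** It makes the nominal choice with probability $1/4$ and otherwise opts out. Its density ratio on a lane is at most $B(1+c_k/4)/(4(1-\xi))\le B/3$, and its other ratios are at most $12$. Its discounted cost is $\frac34\cdot\frac\eta{64}$.

**Indistinguishability.** In an ideal sample, lane $k$ of block $i$ has probability
$$\frac{\eta}{2BD}\cdot\frac{p_{k+\theta_i}}{1+c_k/4}.$$
By the symmetry $k\mapsto L-k$, the sum of these probabilities over $k$ does not depend on $\theta_i$. Flipping $\theta_i$ therefore changes no other probability. The squared Hellinger distance between the two one-sample laws is at most a constant times
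$$\frac\eta{BD}\Big(\sum_{k=0}^L(\sqrt{p_{k+1}}-\sqrt{p_k})^2+(L\Delta)^2\Big)\lesssim\frac\eta{BD}\big(L^{-2}+L^2\Delta^2\big)\lesssim\frac{\eta\Delta}{BD}.$$
Choose $\eta=\min\{1,c'BD/(N\Delta)\}$ for a small absolute constant $c'$. The two laws of the whole ideal dataset are then within total variation $1/8$.

**The learner's cost.** Fix a task $(x_{i,t},j)$. Let $P_q$ be the probability that the output policy takes lane $j-q$ and then an action of parity $q$. Every other behavior in the head has discounted cost at least $1/64$.

After the exit $1-\theta_i$, the policy reaches $\times$ at time $4$ with probability $1/2$ on average over $b$. Its cost, averaged over $b$, is therefore at least
$$\tfrac1{64}(1-P_0-P_1)+\tfrac1{32}P_{1-\theta_i}.$$
For any fixed policy, the values of this expression at $\theta_i=0$ and $\theta_i=1$ are nonnegative and sum to $1/32$. Integrate them against the minimum of the two data laws, which has mass at least $7/8$, and average over tasks. The learner's average cost is at least $\frac78\cdot\frac\eta{64}$.

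This exceeds the comparator's cost by $\eta/512$. After subtracting the $O(\eta/N)$ error from Section D.2,
$$\mathfrak M\gtrsim\eta\gtrsim\frac1{\log N}\min\Big\{1,\frac{BD}{\beta N}\Big\}.$$
Together with Section D.1, this proves part (a). ∎

### D.4 Proof of Part (b)

Take one goal, two actions and no tolls. At $x_{i,t}$, action $q$ leads to exit $q$ with probability $\frac12+3\Delta\,\mathbb 1\{q=\theta_i\}$, and to $\times$ otherwise. The nominal action is $\theta_i$. Its soft cost is lower by at least $\frac12\cdot3\Delta\,(1-\beta/2)\ge\Delta$, so $\pi_Q$ deviates with probability at most $\xi$.

Set $\mu(x_{i,t},q)=3\eta/(2BDM)$. Every policy has density ratio at most $B/3$ on these pairs. Hence (13) holds, and the policy making the nominal choice is a valid comparator.

On the pool, $\mu$ is proportional to the flow, and the total flow through the pool is the same in every instance. So $w^*=m/\mu$ equals one fixed constant there. It follows that $(Q,w^*)$ depends only on $(\theta,b)$, and Assumption 3 holds with $|\mathcal F|\le2^{D+1}$.

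Flipping $\theta_i$ changes the law of an ideal sample by $O(\eta\Delta^2/(BD))$ in squared Hellinger distance. Choose $\eta=\min\{1,c'BD/(N\Delta^2)\}$, so that the two dataset laws are within total variation $1/8$.

The wrong action reaches $\times$ at time $1$ at least as often as the nominal action does. It also reaches $\times$ at time $3$ with probability $1/4$ on average over $b$. It therefore costs at least $1/32$ more than the comparator, while the nominal action cannot cost less than the comparator. Integrating against the minimum of the two data laws, as in Section D.3, gives
$$\mathfrak M\gtrsim\eta\gtrsim\frac1{\log^2N}\min\Big\{1,\frac{BD}{\beta^2N}\Big\}.$$
Together with Section D.1, this proves part (b). ∎
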